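# Jackknife+ Model Selection for Novelty Detection: A Sharp Pool-Size Threshold for Additive Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

How many novelty detectors can be compared on one unsplit clean sample before choosing the one with the most discoveries breaks false discovery rate (FDR) control? The guarantee for AutoMS requires density and stability assumptions, and it deteriorates polynomially in the number of detectors. We study *additive* detectors, which average an arbitrary kernel over the training points. For this class, both assumptions can be removed by using the Jackknife+, but a polynomial limit on the pool size is then unavoidable. Take $m$ i.i.d. clean points, $n\ge m$ test points and a level $\alpha\le1/2$, and report a set only if it contains at least a fixed fraction $\rho\le1/5$ of the test points. Then the FDR is asymptotically controlled for every inlier distribution and every pool of $o(\sqrt m)$ additive detectors. A pool of any order larger than $\sqrt m$ can drive the FDR to one. We extend the threshold to $V$ equal folds, where it becomes $\rho\sqrt V$ provided that $V=O(\rho m)$. The main tool is a distribution-free stability inequality for the ranks of additive scores.

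## 1 Introduction

In novelty detection, a clean sample of size $m$ is used to find outliers among $n$ test points. Many detectors are available, and the analyst would like to choose among them while keeping the FDR below a level $\alpha$. AutoMS, due to Zhang et al. [1], computes Jackknife p-values for each of $K$ detectors, applies the Benjamini–Hochberg (BH) procedure [2], and keeps the largest detected set. No clean observation is lost to sample splitting.

The guarantee in [1] leaves two questions open. First, it assumes that each score has a bounded density and concentrates quickly around a deterministic function. These conditions involve the unknown inlier distribution, and it is unclear whether simple detectors need them. Second, the error bound is polynomial in $K$. With sample splitting the dependence is logarithmic, so the polynomial might be an artifact of the proof.

We answer both questions for additive detectors. They include kernel density estimates with any fixed bandwidth, histograms with fixed bins, and mean-distance scores. As in [1], a floor is placed on the detection threshold. Ours requires at least $\rho n$ discoveries. Our contributions are the following.

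(1) For the Jackknife+ and its version with $V$ equal folds, we bound the false discovery proportion (FDP) of the selected detector when $n\ge\sqrt m$. The bound is non-asymptotic and places no condition on the kernels or the inlier distribution. A weaker bound covers any base algorithm averaged over all subsamples of a fixed size.

(2) We construct examples that match the resulting condition on $K$ when $V=O(\rho m)$, in the parameter range of Theorem 2. For the Jackknife+ with fixed $\rho$, the critical pool size is $\sqrt m$.

(3) We show that the original Jackknife has no such guarantee. Its FDR can tend to one for a single Gaussian kernel density detector in high dimension.

For the Jackknife+ with $\rho\to0$, our necessary and sufficient conditions do not match (Remark 3).

## 2 Related Work

**FDR Control after Model Selection.** Bates et al. [3] proved FDR control for split conformal p-values and a single detector. Finite-sample guarantees after model selection have since been obtained by making the selection symmetric in the calibration and test points, sometimes followed by pruning or a passage to e-values [4–7]. These methods replace the selection rule of AutoMS, which Huo et al. [7] report can inflate the FDR in experiments. We keep that rule and ask when it works.

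**Leave-One-Out Calibration.** Our p-values are those of the Jackknife+ [8] and cross-conformal prediction [9]. Hennhöfer and Preisach [10] apply them to anomaly detection without an FDR guarantee, and Lee et al. [6] exhibit an FDR violation for full conformal p-values. Bian and Barber [11] show that the Jackknife+ has no training-conditional guarantee for general algorithms. Their device of encoding information in a sum of the data also underlies Sect. 5.3. Liang and Barber [12] obtain training-conditional guarantees from stability of the fitted values, which bagging provides for bounded outputs [13]. Passing from fitted values to ranks, however, requires a margin or a density bound. We bound the change in ranks directly.

**Noise Stability.** Devroye and Wagner [14] gave distribution-free leave-one-out bounds for certain kernel classifiers, and our covariance calculation follows that tradition. Peres [15] proved that halfspaces are noise stable, and Blais et al. [16] extended this to product spaces. Our Lemma 1 uses Kane's telescoping inequality for intersections of halfspaces [17], together with random sampling in the style of Clarkson and Shor [18]. Exchangeability of the sampled points removes the logarithmic factor in Kane's bound, which is needed for a sharp threshold.

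## 3 Methodology: Model Selection with Additive Scores

Let $\mathcal D=\{\tilde Z_j\}_{j=1}^m$ be a clean sample from $\mathbb P_0$. Let $\mathcal U=\{Z_i\}_{i=1}^n$ be the test set, of which $n_0=\pi_0n$ points are inliers. The FDP of a reported set is the fraction of its points that are inliers, or zero if the set is empty, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. We write $\wedge$ for minimum and $\vee$ for maximum.

### 3.1 Problem Definition

A detector trained on a sample $T$ assigns a score $S(z;T)$, with large scores indicating outliers. We call it **additive** if
$$S(z;T)=\frac1{|T|}\sum_{y\in T}h(z,y)\tag{1}$$
for a real measurable kernel $h$ chosen independently of the data. The kernel may depend on $m$ and need not be symmetric, bounded or integrable.

More generally, a detector has **order $\psi$** if it averages a function $h(z;A)$ over all subsamples $A\subset T$ of size $\psi\le |T|$. Up to a monotone transformation, an isolation forest [19] with infinitely many trees has order equal to its subsample size.

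**Problem (Admissible Pool Size).** *Given* $m$, $n$ and a floor on the number of discoveries, *find* the pool sizes $K$ *such that* selection by the number of discoveries controls the FDR for every $\mathbb P_0$ and every pool $\mathcal G$ of $K$ additive detectors.

### 3.2 Construction of AutoMS+

Divide $\mathcal D$ into $V\ge2$ folds of equal size $b=m/V$. Let $v(j)$ be the fold containing $\tilde Z_j$, and let $\mathcal D^{[-v]}$ be the sample without fold $v$. For each detector $\mathcal M$, define
$$p_{\mathcal M}(z)=\frac{1+\sum_{j=1}^m\mathbb I\big\{S_{\mathcal M}(\tilde Z_j;\mathcal D^{[-v(j)]})\ge S_{\mathcal M}(z;\mathcal D^{[-v(j)]})\big\}}{m+1}.\tag{2}$$
The Jackknife+ is the case $V=m$. Each comparison in (2) uses a single fit. Hence a strictly increasing transformation of $S(\cdot\,;T)$ leaves (2) unchanged, even if the transformation depends on $T$.

---

**Algorithm 1** AutoMS+

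1. **Input:** $\mathcal D$, $\mathcal U$, pool $\mathcal G$, level $\alpha\in(0,1)$, floor $\rho\in(0,1]$.
2. For each $\mathcal M\in\mathcal G$, apply BH at level $\alpha$ to $\{p_{\mathcal M}(Z_i)\}_{i=1}^n$ to obtain $\widehat{\mathcal O}_{\mathcal M}$.
3. Choose $\mathcal M^*\in\arg\max_{\mathcal M\in\mathcal G}|\widehat{\mathcal O}_{\mathcal M}|$.
4. **Output:** $\widehat{\mathcal O}_{\mathcal M^*}$ if it has at least $\rho n$ points, and the empty set otherwise.

---

The floor $\rho n$ plays the role of $A_n/\alpha$ in [1].

**Rationale.** The difference between the additive scores of two points is a sum of independent contributions from the folds. Replacing one fold changes its sign with probability $O(V^{-1/2})$, whatever the kernel. We show that the top $\rho$-fraction of the population is then substantially reordered with probability $O(1/(\rho\sqrt V))$. Selection can find such a rare event once the pool has about $\rho\sqrt V$ members.

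**Why the Original Jackknife Is Not Enough.** The original Jackknife uses the test score $S(z;\mathcal D)$ in (2), and [1] prefers it for its lower cost. For additive detectors, both versions need $O(m^2+mn)$ kernel evaluations. Their validity differs.

**Proposition 1.** *Let $h(z,y)=\kappa(\|z-y\|)$ with $\kappa$ strictly increasing, for example $\kappa(t)=-e^{-t^2}$. Fix $\alpha\in(0,1)$ and $\rho<1/2$. As $m,n\to\infty$, there are distributions on Euclidean spaces of growing dimension for which Algorithm 1, run with this one detector and the original Jackknife, has $\mathrm{FDR}\to1$.*

## 4 Statistical Performance Guarantees

Our only distributional condition is the following.

**Assumption 1** (Sampling). The clean points and the test inliers are i.i.d. from $\mathbb P_0$. The outliers are arbitrary.

**Theorem 1** (FDR control). *Suppose Assumption 1 holds, $n\ge\sqrt m$, and $\mathcal G$ consists of $K$ additive detectors. Put*
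$$\tau=\frac{K}{\rho\sqrt{V\wedge\rho m}}.$$
*There is a constant $C$, depending only on $\alpha$, such that Algorithm 1 satisfies, for every $\varepsilon\in(0,1)$,*
$$\mathbb P(\mathrm{FDP}>\pi_0\alpha+\varepsilon)\le\frac{C\tau}{\varepsilon^5},\qquad \mathrm{FDR}\le\pi_0\alpha+C\tau^{1/6}.\tag{3}$$
*For detectors of order $\psi$, (3) holds with $\tau$ multiplied by $C_\psi(1+\log m)^{C_\psi}/\rho$, where $C_\psi$ depends only on $\psi$.*

The next theorem limits how far this can be improved.

**Theorem 2** (Lower bounds). *Fix $\alpha\in(0,1/2]$. Let $m\to\infty$, with $n$, $V$, $K\ge2$ and $\rho\le1/5$ depending on $m$, and suppose $\rho(m\wedge n)\to\infty$. Put $\lambda=K/(1\vee\rho\sqrt V)$. There is a constant $c>0$, depending only on $\alpha$, such that each of the following holds for some model satisfying Assumption 1 and some pool of $K$ additive detectors.*

*(a) With $\lceil\rho n\rceil$ outliers,*
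$$\mathrm{FDR}\ge\pi_0\alpha\Big(1+\frac{1-e^{-c\lambda}}3\Big)-o(1).$$

*(b) If $V=m$, then with no outliers, $\mathrm{FDR}\ge1-e^{-c\lambda}-o(1)$.*

*(c) If $V=m$ and $K/\sqrt m\to\infty$, then with no outliers, all $n$ test points are reported with probability tending to one. Here each score is the mean distance to the training points in some metric.*

**Corollary 1** (Sharp threshold). *In the setting of Theorem 2, suppose also that $n\ge\sqrt m$ and $V=O(\rho m)$. Then $\mathrm{FDR}\le\pi_0\alpha+o(1)$, uniformly over models satisfying Assumption 1 and pools of $K$ additive detectors, if and only if*
$$K=o(\rho\sqrt V).$$
*For the Jackknife+ with fixed $\rho$, the condition is $K=o(\sqrt m)$.*

Theorem 1 and Corollary 1 are proved in **Appendix A**. Proposition 1 and Theorem 2 are proved in Sect. 5.

*Remark* 1 (Comparison). Assumption 3 of [1] requires $mK=o(A_n^{2/3})$ with $A_n=o(n)$, which excludes $n\asymp m$. Theorem 1 covers that case. With an even sample split and fixed $\rho$, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound allow $\log K=o(m\wedge n)$. In the worst case, therefore, the Jackknife+ reduces the admissible pool size from exponential to polynomial.

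*Remark* 2 (Other p-values). The proof of Theorem 1 applies to any p-values at least as large as (2). This covers the original Jackknife, with the added one in (2), for unnormalized scores $-\sum_{y\in T}\kappa(z,y)$ with $\kappa\ge0$. Indeed, these satisfy $S(z;\mathcal D)\le S(z;\mathcal D^{[-v]})$. For symmetric $h$ and $V=m$, (2) equals the full conformal p-value with leave-one-out scores, because $h(z,\tilde Z_j)$ cancels from each comparison. Thus Theorem 2(c) holds even though every p-value is marginally valid.

*Remark* 3 (Limitations). For $V=m$ and $\rho\to0$, we prove that $\rho m\gg(Km)^{2/3}$ is sufficient and that $\rho m\gg K\sqrt m$ is necessary. We have not closed this gap. The kernels in Theorem 2 are built for the purpose and depend on $m$. Particular families may tolerate larger pools, and the examples do not contradict [1], which makes additional assumptions.

## 5 Worst-Case Examples and Evaluation

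We repeatedly use one property of BH: if $R$ test points have p-values at most $\alpha R/n$, then at least $R$ points are detected.

### 5.1 The Original Jackknife: Proof of Proposition 1

Work in dimension $(m+n)^3$, with no outliers. Let a point be the origin with probability $1/2$, and a uniformly chosen standard basis vector otherwise. With probability tending to one, all nonzero sample points are distinct, and the number $N$ of nonzero clean points satisfies $1\le N<m$.

Put $\delta=\kappa(\sqrt2)-\kappa(1)>0$. A nonzero test point has score $\kappa(1)+\delta N/m$. A nonzero clean point has the smaller leave-one-out score $\kappa(1)+\delta(N-1)/(m-1)$. A clean point at the origin has leave-one-out score at most $\kappa(1)$. Hence $(1/2+o_P(1))n$ test points have p-value $1/(m+1)$, and they are reported with probability tending to one. $\square$

### 5.2 Folds That Disagree: Proof of Theorem 2(a)

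We arrange for most folds to agree on which group of inliers scores highest, while ordering that group in opposite ways.

**Construction.** Let $\pi_1=\lceil\rho n\rceil/n$. Define $t_*$ and $w$ by
$$t_*=\alpha(\pi_1+\pi_0t_*),\qquad \tfrac34w=\alpha(\pi_1+\pi_0w).\tag{4}$$
Both are of order $\rho$, and $w\le2\pi_1$.

An inlier has independent coordinates $\zeta\sim\mathrm{Unif}[0,1)$, $\xi\sim\mathrm{Unif}[-1,1]$, and $K-1$ standard Gaussian coordinates. Its *group* is $i=\lfloor\zeta/w\rfloor$. With $J=\lfloor1/w\rfloor$, each of the groups $0,\dots,J-1$ has mass $w$. Put $c_i=200i$.

The first detector has kernel $h(z,y)=\zeta(z)$. Each remaining detector uses its own Gaussian coordinate $s$. It computes $\theta=b^{-1/2}\sum_{y\in T}s(y)$ and gives a point in group $i$ the score
$$S=\tfrac12\theta^2-\tfrac12(\theta-c_i)^2+\xi(\theta-c_i).\tag{5}$$
This is affine in $\theta$, so it has the form (1) on training sets of size $m-b$.

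All outliers equal an extra point $*$. For every detector, let $h(*,\cdot)$ be a constant so large that $p(*)=1/(m+1)$ for all detectors with probability $1-o(1)$. On that event, every nonempty BH set contains all the outliers. Such a set meets the floor, and if its size is $R$, its FDP is $1-\pi_1n/R$. This increases with $R$.

**The first detector.** Fix $\delta\in(0,1)$ and put $t=(1-\delta)t_*$. There are $(1+o_P(1))n_0t$ test inliers with $\zeta\ge1-t$, and their p-values are at most $(1+o_P(1))t$. Since $\alpha(\pi_1+\pi_0t)-t=\delta\alpha\pi_1$, BH detects all of them with probability tending to one. As $\delta$ is arbitrary, the selected set has
$$\mathrm{FDP}\ge\frac{\pi_0t_*}{\pi_1+\pi_0t_*}-o_P(1)=\pi_0\alpha-o_P(1).\tag{6}$$

**Lucky detectors.** Consider one of the other detectors. Let $\gamma_v$ be $b^{-1/2}$ times the sum of $s$ over fold $v$. The $\gamma_v$ are i.i.d. standard Gaussian. Writing $\bar\gamma$ for their average, the fit without fold $v$ has
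$$\theta_v=\bar\theta+e_v,\qquad\bar\theta=(V-1)\bar\gamma,\qquad e_v=\bar\gamma-\gamma_v.$$
The variable $\bar\theta$ is independent of $(e_v)$. Call the detector *lucky* if both of the following hold:

- $|\bar\theta-c_i|\le1/4$ for some $0\le i<J$.
- At least $V/3$ of the $e_v$ exceed $1/4$, at least $V/3$ are below $-1/4$, and $V^{-1}\sum_v|e_v|\le2$.

The second event has positive probability for each $V\ge2$, and this probability tends to one as $V\to\infty$. It is therefore bounded below.

The standard deviation of $\bar\theta$ lies in $[\sqrt V/2,\sqrt V]$. So each interval in the first event with $c_i\le\sqrt V$ has probability at least a constant times $V^{-1/2}$. There are at least $J\wedge(\sqrt V/200)$ such intervals. Thus a detector is lucky with probability at least a constant times $1/(1\vee\rho\sqrt V)$. By independence, some detector is lucky with probability at least $1-e^{-c\lambda}$.

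**Evaluation.** Condition on the Gaussian coordinates of $\mathcal D$. Fix a lucky detector and its group $i$, and consider a test inlier $z$ in that group, with coordinate $\xi$. We bound the conditional mean of the sum in (2).

If $\theta_v>c_i$, a clean point of group $i$ in fold $v$ scores below $z$ with probability $(1+\xi)/2$. If $\theta_v<c_i$, this probability is $(1-\xi)/2$. Each case covers at least a third of the folds, so group $i$ contributes at most $2wm/3$.

Now let $d_v=|\theta_v-c_i|$, and let $d'=|\theta_v-c_{i'}|$ for another group $i'$. By (5), a point of group $i'$ can score as high as $z$ only if
$$-\tfrac12d'^2+d'\ge-\tfrac12d_v^2-d_v.$$
This forces $d'\le d_v+2$, and so $|c_{i'}-c_i|\le2d_v+2$. At most $(4d_v+4)/200$ other groups qualify. The average of $d_v$ is at most $9/4$, so the other groups contribute at most $13wm/200$.

Given $z$, the sum in (2) therefore consists of independent indicators with total mean below $0.732\,wm$. Since $wm\to\infty$, Chebyshev's inequality gives $p(z)\le0.74w$ with probability $1-o(1)$, uniformly in $z$ and in the conditioning. By Markov's inequality, $(1+o_P(1))n_0w$ test inliers of group $i$ have p-values this small. By (4), BH detects them along with the outliers, with probability tending to one. Hence, when some detector is lucky,
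$$\mathrm{FDP}\ge\frac{\pi_0w}{\pi_1+\pi_0w}-o_P(1)=\tfrac43\pi_0\alpha-o_P(1).$$
Together with (6), this proves (a). $\square$

### 5.3 A Sum That Reveals the Deleted Point: Proof of Theorem 2(b) and (c)

**Construction.** Let $V=m$, $Q=\lceil3/\alpha\rceil$ and $w=2\rho$. Define the groups and $J$ from a uniform coordinate $\zeta$ as above. Each detector has its own independent coordinate $s$, uniform on $\{1,\dots,Q\}$. Put
$$c_i=\lfloor m(Q+1)/2\rfloor+4Qi,\qquad\theta=\sum_{y\in T}s(y).$$
A point in group $i$ receives the score
$$S=2\theta^2-3(\theta-c_i)^2+(\theta-c_i+s)^2,$$
which is again affine in $\theta$.

Write $s_j=s(\tilde Z_j)$. Call a detector lucky if $\sum_js_j=c_i$ for some $0\le i<J$, and no value occurs more than $2m/Q$ times among the $s_j$. By the local central limit theorem, each $c_i$ with $i\le\sqrt m$ is attained with probability at least a constant times $m^{-1/2}$. The frequency condition fails with exponentially small probability. So some detector is lucky with probability at least $1-e^{-c\lambda}$ for large $m$.

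**Evaluation.** For a lucky detector, deleting $\tilde Z_j$ gives $\theta=c_i-s_j$. Subtract the common term $2\theta^2-3s_j^2$ from all scores of this fit.

A test point $z$ in group $i$ then scores $(s(z)-s_j)^2$. If $\tilde Z_j$ lies in group $i'$ and $\Delta=c_{i'}-c_i$, its score is $-2\Delta(\Delta+3s_j)$. This is zero when $i'=i$. Otherwise $|\Delta|\ge4Q$ and the score is negative. Thus $\tilde Z_j$ is counted in $p(z)$ only if it lies in group $i$ and $s_j=s(z)$.

The groups are independent of the $s$-coordinates. Hence the $(1+o_P(1))wn$ test points in group $i$ all have p-values at most
$$(2+o_P(1))\,w/Q\le(2\alpha/3+o_P(1))\,w.$$
With probability tending to one, BH detects them and the floor is met. As there are no outliers, the FDP is then one. This proves (b).

**Mean distances.** For (c), put $a(s)=s^2-2c_0s$ and use the symmetric kernel
$$h(z,y)=2(m-1)s(z)s(y)+a(s(z))+a(s(y)).$$
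Up to a term independent of $z$, its score is $(\theta-c_0+s(z))^2$. Map the values of $h$ into $[1,2]$ by an increasing affine function, and set the diagonal to zero. The result is a metric. It gives the same p-values, because the coordinate $\zeta$ makes all sample points distinct almost surely.

With probability at least a constant times $m^{-1/2}$, we have $\sum_js_j=c_0$ and the frequency condition holds. Then $\tilde Z_j$ is counted in $p(z)$ only if $s_j=s(z)$. Every p-value is therefore at most $(1+2m/Q)/(m+1)$, which is below $\alpha$ for large $m$. When $K/\sqrt m\to\infty$, this happens for some detector with probability tending to one. $\square$

## 6 Conclusion

For additive detectors, selection by the number of discoveries needs no density or stability assumption once Jackknife+ p-values are used. Its cost is a limit on the pool size. With a fixed minimum fraction of discoveries, that limit is $\sqrt m$. The same limit holds up to logarithmic factors for detectors of any fixed order, since these include the additive ones. The exact threshold for the Jackknife+ with a vanishing fraction of discoveries remains open.

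# Supplementary Material

## A Proofs

Attach an independent uniform mark to every point. Given a training set $T$, say that $x$ *outranks* $z$ if it has a larger score, or an equal score and a larger mark. For a fresh marked point $X\sim\mathbb P_0$, define
$$q_T(z)=\mathbb P(X\text{ outranks }z\mid T,z),\qquad F(t)=\mathbb P(p(X)\le t\mid\mathcal D).$$
Given $T$, the variable $q_T(X)$ is uniform on $[0,1]$. Also, $q_T(x)<q_T(z)$ implies $S(x;T)\ge S(z;T)$. The marks are used only in the analysis. Constants $C$ may change from line to line.

### A.1 Proofs of the Main Results

**Proof of Theorem 1.** Let $\varepsilon\le1/8$ and $t_l=\alpha\rho(1+\varepsilon)^l$ for $l\ge0$. Then $\sum_l1/t_l\le2/(\varepsilon\alpha\rho)$. Apply Lemma 2 below to each detector, with $u=t_l/(1-4\varepsilon)$. Outside an event of probability $C\tau/\varepsilon^5$,
$$F_{\mathcal M}(t_l)\le\frac{1+5\varepsilon}{1-4\varepsilon}\,t_l\le(1+18\varepsilon)t_l\quad\text{for all }l\text{ and }\mathcal M.\tag{7}$$

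Given $\mathcal D$, the number of test inliers with $p_{\mathcal M}\le t_l$ is binomial with mean $n_0F_{\mathcal M}(t_l)$. Under (7), it exceeds this mean by more than $\varepsilon nt_l$ with probability at most $4/(\varepsilon^2nt_l)$. Since $n\ge\sqrt V$, these probabilities sum over $l$ and $\mathcal M$ to at most $C\tau/\varepsilon^3$.

Suppose none of these events occurs and $R\ge\rho n$ points are reported. Their p-values are at most $\alpha R/n$. Choose $l$ with $\alpha R/n\le t_l\le(1+\varepsilon)\alpha R/n$. Then
$$\mathrm{FDP}\le\frac{(\pi_0+19\varepsilon)nt_l}{R}\le\alpha(1+\varepsilon)(\pi_0+19\varepsilon)\le\pi_0\alpha+23\varepsilon.$$
Rescaling $\varepsilon$ proves the first bound in (3). The second follows by taking $\varepsilon=\tau^{1/6}$ when $\tau<1$, and is trivial otherwise. For order $\psi$, use the second statement of Lemma 2 and $u\ge\alpha\rho$. $\square$

**Proof of Corollary 1.** If $K=o(\rho\sqrt V)$ and $V=O(\rho m)$, then $\tau\to0$ and Theorem 1 applies. Otherwise $\lambda$ is bounded away from zero along a subsequence. Along it, Theorem 2(a) bounds $\mathrm{FDR}-\pi_0\alpha$ below by a positive constant. $\square$

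### A.2 Some Lemmas

**Lemma 1** (Rank stability). *Let $T$ consist of $N$ i.i.d. points from $\mathbb P_0$. Obtain $T'$ by replacing a fixed set of $N'$ of them, $1\le N'\le N$, with independent copies. Put $d=\lfloor N/N'\rfloor$, and let $X$ be independent of $(T,T')$. For an additive detector and every $a\in(0,1]$,*
$$\mathbb E\big|q_T(X)\wedge a-q_{T'}(X)\wedge a\big|\le\frac{Ca}{\sqrt d},$$
*where $C$ is universal. For a detector of order $\psi$, the bound is $C_\psi(1+\log d)^{C_\psi}/\sqrt d$.*

*Proof.* Choose $d$ disjoint blocks of $N'$ training indices, the first being the replaced set. Draw two independent versions of each block, and let a uniform $\sigma\in\{\pm1\}^d$ select between them. Write $T(\sigma)$ for the resulting sample, and $\sigma^i$ for $\sigma$ with coordinate $i$ flipped.

Let $J=\lfloor1/a\rfloor$ and draw fresh points $X_1,\dots,X_J$. Define
$$f_l(\sigma)=\mathbb I\{X\text{ outranks }X_l\text{ under }T(\sigma)\},\qquad G_l=f_1\cdots f_l,\qquad G_0=1.$$
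Put $I(G)=\sum_{i=1}^d\mathbb E|G(\sigma)-G(\sigma^i)|$, with the expectation over all the randomness.

Condition on everything except $\sigma$. By additivity, $f_l$ is the indicator of a halfspace. So there are signs $\omega_{li}$ such that $f_l$ is nondecreasing in each $\omega_{li}\sigma_i$. Let $R_l=G_{l-1}-G_l$. On an edge in direction $i$, label the endpoints $\pm$ according to $\omega_{li}\sigma_i$. Kane's inequality [17] is
$$|G_l(+)-G_l(-)|-|G_{l-1}(+)-G_{l-1}(-)|\le R_l(-)-R_l(+).$$
It follows by checking three cases.

- If $f_l=1$ at both endpoints, both sides vanish.
- If $f_l=0$ at both, the left side is minus the absolute value of the right side.
- If $f_l(-)=0$ and $f_l(+)=1$, it reads $G_{l-1}(+)-|G_{l-1}(+)-G_{l-1}(-)|\le G_{l-1}(-)$, which is true.

Averaging over edges and summing over $i$ gives
$$I(G_l)-I(G_{l-1})\le2\,\mathbb E(R_lL_l),\qquad L_l=-\sum_i\omega_{li}\sigma_i.$$

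The signs do not depend on $\sigma$, so $\mathbb Ee^{tL_l}\le e^{t^2d/2}$. By exchangeability of $X,X_1,\dots,X_l$, the indicator $R_l$ has mean $\nu_l=1/(l(l+1))$. Jensen's inequality gives
$$\exp\{t\,\mathbb E(L_l\mid R_l=1)\}\le e^{t^2d/2}/\nu_l.$$
Optimizing over $t>0$ yields $\mathbb E(R_lL_l)\le\nu_l\sqrt{2d\log(1/\nu_l)}$. Therefore, for every $J$,
$$I(G_J)\le2\sqrt{2d}\sum_{l\ge1}\frac{\sqrt{\log(l(l+1))}}{l(l+1)}\le C\sqrt d.$$

By symmetry, the $d$ terms of $I(G_J)$ are equal. Integrating out $X_1,\dots,X_J$ gives
$$\mathbb E\big|(1-q_T(X))^J-(1-q_{T'}(X))^J\big|\le I(G_J)/d.$$
The function $(1-t)^J$ is decreasing on $[0,1]$. On $[0,a]$ its derivative has magnitude at least $J/e\ge1/(2ea)$. Hence the expectation in the lemma is at most $2ea\,I(G_J)/d$, which proves the additive case.

For order $\psi$, each $f_l$ is a polynomial threshold function of degree at most $\psi$ in $\sigma$. Kane [20] proved that every such Boolean function of $d$ variables has total influence at most $C_\psi\sqrt d(1+\log d)^{C_\psi}$. The claim follows from $I(G_J)\le\sum_lI(f_l)$ and $aJ\le1$. $\square$

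**Lemma 2** (Training-conditional validity). *For an additive detector, $u>0$ and $0<\varepsilon\le1/8$,*
$$\mathbb P\big\{F((1-4\varepsilon)u)>(1+5\varepsilon)u\big\}\le\frac{C}{\varepsilon^4u\sqrt{V\wedge mu}},$$
*where $C$ is universal. For order $\psi$, the right side is multiplied by $C_\psi(1+\log m)^{C_\psi}/u$.*

*Proof.* Put $r=mu$ and $u_i=(1+i\varepsilon)u$ for $0\le i\le4$. If $u_4>1$, the event is empty. If $u_4\le1$ and $r<4/\varepsilon$, the bound exceeds one for large $C$. So assume $u_4\le1$ and $r\ge4/\varepsilon$.

*Step 1: auxiliary fits.* Let $g=\lceil V/r\rceil$, so that $g\le V/2$. Form $H=\lfloor V/g\rfloor$ disjoint blocks of $g$ folds each. At most $g-1<V/r$ folds are left over, and
$$H\le r,\qquad gbu\ge1,\qquad Hgbu\ge r-1.$$
Draw $g-1$ fresh folds. Let $T_k$ consist of these folds and all folds of $\mathcal D$ outside block $k$. Like $\mathcal D^{[-v]}$, it has $V-1$ folds. Write $\tilde q_k=q_{T_k}$ and $q_v=q_{\mathcal D^{[-v]}}$.

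Let $\varphi$ equal one on $[0,u_0]$, vanish on $[u_1,1]$, and be linear in between. Suppose $q$ and $q'$ are the ranks of an independent point under two fits on $V-1$ folds that differ by the replacement of at most $g$ folds. Since $\lfloor(V-1)/g\rfloor\ge(V\wedge r)/8$, Lemma 1 with $a=u_4$ gives
$$\mathbb E|\varphi(q)-\varphi(q')|\le\eta,\qquad\mathbb P(q\le u_i,\ q'>u_{i+1})\le\eta\quad(0\le i\le3),\tag{8}$$
where $\eta=C/(\varepsilon\sqrt{V\wedge r})$ and $C\ge1$. This applies to any two of the $T_k$. It also applies to $T_k$ and $\mathcal D^{[-v]}$ when fold $v$ lies in block $k$.

*Step 2: enough clean points have small ranks.* Let $\mu=gb\int_0^1\varphi$, so that $1\le gbu\le\mu\le2gbu$. Define
$$Y_k=\frac\mu\varepsilon\wedge\sum_{j\in\text{block }k}\varphi(\tilde q_k(\tilde Z_j)).$$
Given everything outside block $k$, the ranks in this sum are i.i.d. uniform. So the conditional law of $Y_k$ does not depend on the conditioning. The untruncated sum has mean $\mu$ and second moment at most $2\mu^2$. Using $(y-L)_+\le y^2/(4L)$, we obtain $\mathbb EY_k\ge(1-\varepsilon/2)\mu$. Hence
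$$\mathbb E\sum_kY_k\ge(1-\varepsilon/2)(r-1)>(1-\varepsilon)r.$$

Let $Y_1'$ be $Y_1$ recomputed with block 2 replaced by an independent copy. Define $Y_2'$ likewise by replacing block 1. The pairs $(Y_1',Y_2)$, $(Y_1,Y_2')$ and $(Y_1',Y_2')$ are uncorrelated. Indeed, in each pair one variable has constant conditional mean given everything outside its own block, and the other does not use that block. By the Cauchy–Schwarz inequality and symmetry,
$$\operatorname{Cov}(Y_1,Y_2)=\mathbb E(Y_1-Y_1')(Y_2-Y_2')\le\mathbb E(Y_1-Y_1')^2\le gb\eta.$$
For the last inequality, removing the truncation can only increase the difference. Given both fits, the untruncated difference is a sum of $gb$ independent centered terms in $[-1,1]$, and (8) bounds their second moments.

Also $\operatorname{Var}(Y_k)\le\mu$. Thus $\operatorname{Var}(\sum_kY_k)\le2r+rm\eta\le3rm\eta$, and Chebyshev's inequality gives
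$$\mathbb P\Big\{\sum_kY_k\le(1-2\varepsilon)r\Big\}\le\frac{3\eta}{\varepsilon^2u}.\tag{9}$$

*Step 3: few comparisons change between fits.* Let $j$ range over the indices in the $H$ blocks, and let $k(j)$ be its block. Define
$$\begin{aligned}
A&=\#\{j:\tilde q_{k(j)}(\tilde Z_j)\le u_1,\ q_{v(j)}(\tilde Z_j)>u_2\},\\
B(x)&=\#\{j:q_{v(j)}(\tilde Z_j)\le u_2,\ q_{v(j)}(x)\le u_2,\ \tilde q_{k(j)}(x)>u_3\},\\
B'(x)&=\frac\mu\varepsilon\,\#\{k:\tilde q_k(x)\le u_3,\ \tilde q_1(x)>u_4\}.
\end{aligned}$$
The point $\tilde Z_j$ is independent of $(T_{k(j)},\mathcal D^{[-v(j)]},X)$. So (8) gives
$$\mathbb EA\le m\eta,\qquad\mathbb EB(X)\le mu_2\eta\le2r\eta,\qquad\mathbb EB'(X)\le\frac{H\mu\eta}\varepsilon\le\frac{2r\eta}\varepsilon.$$
Write $\mathbb P_X$ for probability over $X$ alone. Markov's inequality yields
$$\mathbb P(A>\varepsilon r)\le\frac\eta{\varepsilon u},\qquad
\mathbb P\Big[\mathbb P_X\{B(X)+B'(X)>\varepsilon r\}>\varepsilon u\Big]\le\frac{4\eta}{\varepsilon^3u}.\tag{10}$$

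*Step 4: counting.* Suppose none of the events in (9) and (10) occurs. Apart from a set of $\mathbb P_X$-measure at most $u_4+\varepsilon u=(1+5\varepsilon)u$, every $x$ satisfies
$$\tilde q_1(x)>u_4,\qquad B(x)+B'(x)\le\varepsilon r.$$
For such $x$, at least $\sum_kY_k-B'(x)$ indices $j$ have both $\tilde q_{k(j)}(\tilde Z_j)\le u_1$ and $\tilde q_{k(j)}(x)>u_3$. Remove those counted by $A$ or $B(x)$. Every remaining index satisfies
$$q_{v(j)}(\tilde Z_j)\le u_2<q_{v(j)}(x),$$
and is therefore counted in (2). More than $(1-4\varepsilon)r$ indices remain. Since $(1+N)/(m+1)\ge N/m$ for $N\le m$, we get $p(x)>(1-4\varepsilon)u$.

Hence $F((1-4\varepsilon)u)\le(1+5\varepsilon)u$ outside an event of probability at most $8\eta/(\varepsilon^3u)$, as claimed. For order $\psi$, Lemma 1 gives (8) with $\eta$ multiplied by $C_\psi(1+\log m)^{C_\psi}/u$, and the rest of the proof is unchanged. $\square$
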